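\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{Assumption}{\sc Assumption}

\begin{document}

\title{Combining confidence intervals from many small studies:\\ a sharp fifth-power condition for empirical likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Empirical likelihood can combine the confidence intervals of $K$ studies without a Gaussian model, but the existing theory needs $K=o(n)$, where $n$ is the smallest study size. We relax this to $K=o(n^5)$ for Student intervals for a common mean. Each study may have its own unknown variance and its own skewed distribution. Only the endpoints and the sample sizes are used, through an explicit polynomial estimating function. The exponent five is optimal. We also find the best efficiency, relative to weighting by the true inverse variances, that any method based on the intervals can guarantee. It is $2/5$ from order $n$ up to order $n^3$, then $105/2381$ up to order $n^5$, and zero from there on. The proposed statistics attain these values. For differences between two arms we allow $K=o(n^3)$.

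\medskip\noindent
\textit{Keywords:} Confidence interval; Edgeworth expansion; Empirical likelihood; Incidental parameters; Meta-analysis.
\end{abstract}

\section{Introduction}

A meta-analysis pools $K$ independent studies to learn about a shared effect size $\theta$. Study $i$ has sample size $n_i$, and often only its confidence interval $[L_i,U_i]$ is available. Conventional methods treat the study estimates as Gaussian, as do the usual combinations of confidence distributions (Xie et al., 2011). Liang et al.\ (2024) avoided this assumption by applying empirical likelihood (EL) to functions $W_i(\theta)$ of the endpoints. Their main theorem gives a chi-squared limit when $W_i(\theta_0)$ has bias $O(n_i^{-1/2})$ and $K/n\to0$, where $n=\min_i n_i$. Their simulations show that this restriction matters: with skewed data and little heterogeneity, coverage falls as $K$ grows.

We study the fixed-effect version of the model in those simulations,
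\begin{equation}\label{model}
y_{ij}=\theta_0+\sigma_iX_{ij},\qquad X_{ij}\sim F_i,\qquad j=1,\dots,n_i.
\end{equation}
The $X_{ij}$ are independent with mean zero and variance one. The scales $\sigma_i>0$ and the laws $F_i$ are unknown and unrelated across studies. Study $i$ reports $Y_i\pm z_i\hat s_i$, where $Y_i$ is the sample mean, $\hat s_i$ is its usual standard error, and $z_i$ is a known normal or Student quantile. We observe $n_i$ and the endpoints, and hence $Y_i$ and $\hat s_i$.

This is the incidental parameter problem of Neyman and Scott (1948), without normality. Carroll and Cline (1988) showed that weights estimated from replicates cause inconsistency under asymmetric errors, and Guerre and Wang (2026) study the aggregation of many estimators with estimated weights. Several remedies are known. The corrections of Johnson (1978) and Hall (1992) need each study's sample skewness. Projected scores (Waterman and Lindsay, 1996) and higher-order orthogonal moments (Bonhomme et al., 2024, 2026) use a likelihood or individual observations. Weights that depend only on sample size (Bakbergenuly et al., 2020) remove the bias, but can lose almost all precision. Zou and Ding (2026) widen the interval according to a specified bound on the bias.

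We remove the bias using the intervals alone, and show exactly how far this can be done. The idea of projecting out nuisance directions comes from the work just cited. The directions here are Edgeworth terms of the Student statistic, for which see Gerlovina and Hubbard (2021). To our knowledge, the resulting estimating functions, the thresholds $n^3$ and $n^5$, and the efficiency constants are new.

Section \ref{sec:limit} explains the existing restriction. Section \ref{sec:el} gives the method and its large sample theory, and Section \ref{sec:sharp} proves it optimal. A discussion follows, and all proofs are in the Appendix.

\section{The existing approach and its limit}\label{sec:limit}

For estimating functions $W_i(\theta)\in\mathbb R^r$, let
\[
\mathcal L(\theta)=\sup\Big\{\prod_{i=1}^Kp_i:\ p_i\ge0,\ \sum_ip_i=1,\ \sum_ip_iW_i(\theta)=0\Big\},\qquad
\ell(\theta)=-2\log\{K^K\mathcal L(\theta)\}.
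\]
This is the statistic $-2\log\mathcal R(\theta)$ of Liang et al.\ whenever $\sum_iW_i(\theta)=0$ has a root. Limits are taken as $K\to\infty$, and the model may change with $K$. The following is a routine variant of results of Owen (1991) and Hjort et al.\ (2009).

\begin{proposition}\label{prop:gen}
Let $W_i=W_i(\theta_0)$ be independent, with $\Sigma=\sum_i\operatorname{var}W_i$ nonsingular. Suppose that the vectors $\Sigma^{-1/2}(W_i-\E W_i)$ satisfy Lindeberg's condition and that $\sum_i\|\Sigma^{-1/2}\E W_i\|^2\to0$. Then $\ell(\theta_0)\to\chi^2(r)$ in distribution if and only if $\Sigma^{-1/2}\sum_i\E W_i\to0$.
\end{proposition}

This contains the theorem of Liang et al., once the Lindeberg condition and a lower bound on $\Sigma/K$ are made explicit. The example $W_i\sim N(n^{-1/2},1)$ shows that their assumptions alone cannot give more than $K=o(n)$. An improvement must therefore use the structure of the intervals.

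Their function $(U_i+L_i-2\theta)/(U_i-L_i)$ is a multiple of the Student statistic. If $F_i$ has third moment $\mu_3$, the leading terms in the first and third moments of that statistic are $-\mu_3/(2\sqrt{n_i})$ and $-7\mu_3/(2\sqrt{n_i})$. The first term causes the restriction. The unknown $\mu_3$ cancels, however, if we apply the polynomial $7t-t^3$. We develop this observation next.

\section{Empirical likelihood with higher-order unbiased equations}\label{sec:el}

Let $H_k$ be the Hermite polynomials, with $\E H_k(Z)^2=k!$ for $Z\sim N(0,1)$. Write $[x]_l=x(x-1)\cdots(x-l+1)$. For $m\in\{0,1,2\}$ and $\gamma\in\{0,1\}$, put $\eta=-(1+\gamma)/2$ and
\[
\psi_{m\gamma}=\sum_{l=0}^{m^2}\frac{c_l[\eta]_l}{(2l+1)!}H_{2l+1},\qquad (c_0,\dots,c_4)=(1,3,10,30,81).
\]
Thus $\psi_{0\gamma}(t)=t$, $\psi_{10}(t)=(7t-t^3)/4$, $\psi_{11}(t)=(5t-t^3)/2$, and
\[
\psi_{20}=H_1-\tfrac14H_3+\tfrac1{16}H_5-\tfrac5{448}H_7+\tfrac3{2048}H_9,\qquad
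\psi_{21}=H_1-\tfrac12H_3+\tfrac16H_5-\tfrac1{28}H_7+\tfrac3{560}H_9.
\]
The variances $\nu_{m\gamma}=\E\psi_{m\gamma}(Z)^2$ are
\[
\nu_{0\gamma}=1,\qquad \nu_{10}=\tfrac{11}8,\qquad \nu_{20}\approx3.25,\qquad \nu_{11}=\tfrac52,\qquad \nu_{21}=\tfrac{2381}{105}.
\]
Our estimating function is
\begin{equation}\label{W}
W_i(\theta)=s_i(\theta)^{-\gamma}\,\psi_{m\gamma}\Big\{\frac{Y_i-\theta}{s_i(\theta)}\Big\},\qquad
s_i(\theta)^2=\frac{(n_i-1)\hat s_i^2+(Y_i-\theta)^2}{n_i},
\end{equation}
with $W_i(\theta)=0$ if $s_i(\theta)=0$. The choice $\gamma=0$ standardises each study, as Liang et al.\ do. The choice $\gamma=1$ corresponds to inverse-variance weights. When all widths are positive and $n$ is large, $\sum_iW_i(\theta)$ is continuous and has opposite signs at the two ends of the line, so it has a root.

Write $I_i=n_i/\sigma_i^2$ and $I=\sum_iI_i$. Fix an integer $p$ with $1\le p\le2m+1$.

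\begin{Assumption}\label{a1}
\textbf{Moments.} $\E|X_{ij}|^{p+2}\le B$ for a constant $B$.
\end{Assumption}
\begin{Assumption}\label{a2}
\textbf{No dominant study.} If $\gamma=1$, then $\max_iI_i/I\to0$.
\end{Assumption}
\begin{Assumption}\label{a3}
\textbf{Order condition.} $\sum_in_i^{-p}\to0$.
\end{Assumption}

Assumption \ref{a3} holds when $K=o(n^p)$. For $\gamma=0$ the variances are completely unrestricted. No density or Cram\'er condition is needed, so discrete outcomes are allowed.

\begin{theorem}\label{thm:main}
In model \eqref{model}, under Assumptions \ref{a1}--\ref{a3}, the EL statistic based on \eqref{W} satisfies $\ell(\theta_0)\to\chi^2(1)$ in distribution. In particular, $K=o(n^3)$ suffices for $m=1$ with five moments, and $K=o(n^5)$ suffices for $m=2$ with seven moments.
\end{theorem}

Hence $\mathcal C=\{\theta:\ell(\theta)\le\chi^2_{1-\beta}(1)\}$ has asymptotic coverage $1-\beta$. Since the theorem holds along every sequence of models, the convergence is uniform.

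\subsection{Power and length}

For $m\ge1$ the polynomial is not monotone, so $\mathcal C$ may have distant components. We discard them as follows. Let $\bar Y$ and $\bar s$ be the averages of the $Y_i$ and the $\hat s_i$. Let $[\hat L,\hat U]$ be the closed convex hull of $\mathcal C\cap\{|\theta-\bar Y|\le K^{-1/4}\bar s\}$. Put
\[
\mathcal I_0=K^{-1}\Big(\sum_iI_i^{1/2}\Big)^2,\qquad \mathcal I_1=I,
\]
and write $\chi^2(1;\lambda)$ for the chi-squared law with noncentrality $\lambda$.

\begin{theorem}\label{thm:power}
Suppose that the conditions of Theorem \ref{thm:main} hold.

(a) If $\max_iI_i/\mathcal I_\gamma\to0$ and $\mathcal I_\gamma^{1/2}|\theta-\theta_0|\to h<\infty$, then $\ell(\theta)\to\chi^2(1;h^2/\nu_{m\gamma})$ in distribution.

(b) If $\max_iI_i/\min_iI_i$ is bounded, then $\P(\hat L\le\theta_0\le\hat U)\to1-\beta$ and
\[
\hat U-\hat L=2z_{1-\beta/2}(\nu_{m\gamma}/\mathcal I_\gamma)^{1/2}\{1+o_p(1)\}.
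\]
\end{theorem}

The mean weighted by the true inverse variances has variance $1/I$. Relative to it, the statistic with $\gamma=1$ has efficiency $1/\nu_{m1}$, whatever the variances and the $F_i$ are. By comparison, the unbiased equation $W_i=Y_i-\theta$ has efficiency $K^2/(I\sum_iI_i^{-1})$, which can be arbitrarily small.

\subsection{Two-arm studies}

Suppose now that study $i$ has two independent arms, each an i.i.d.\ sample with its own variance and shape. Let $Y_i$ be the difference of the arm means, with $\E Y_i=\theta_0$, and let $\hat s_i$ be the unpooled standard error. Let $n_i$ be the smaller arm size and $I_i=1/\operatorname{var}Y_i$.

\begin{theorem}\label{thm:two}
Replace $s_i(\theta)$ by $\hat s_i$ in \eqref{W}. If Assumption \ref{a1} holds in both arms with $p=3$, then Theorems \ref{thm:main} and \ref{thm:power} hold with $m=1$ and $p=3$. Thus $K=o(n^3)$ suffices.
\end{theorem}

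\section{The relationship between $K$ and $n$}\label{sec:sharp}

We return to model \eqref{model}, with $n_i=n\to\infty$. First, no other polynomial improves the exponent in Theorem \ref{thm:main}.

\begin{proposition}\label{prop:poly}
Replace $\psi_{m\gamma}$ in \eqref{W} by any odd polynomial $\psi$ with $\E\psi'(Z)\ne0$. There is a law $F$ of bounded support such that, if $F_i=F$, $\sigma_i=1$ and $K/n^5\not\to0$, then $\ell(\theta_0)$ does not converge to $\chi^2(1)$.
\end{proposition}

The next bound applies to all procedures. Let $\mathcal P(B,\rho)$ be the set of models \eqref{model} with $1\le\sigma_i^2\le\rho$ and $\E|X_{ij}|^7\le B$. Put
\[
e_1=2/5,\qquad e_3=105/2381,\qquad e_5=0.
\]

\begin{theorem}\label{thm:lower}
Let $p\in\{1,3,5\}$ and $\liminf K/n^p>0$. For all $h,\epsilon>0$ there are finite $B$ and $\rho$ with the following property. Let $\varphi_n$ be any tests of $\theta_0=0$ based on the $K$ intervals, with asymptotic size at most $\beta$ over $\mathcal P(B,\rho)$. Then there is a sequence of models in $\mathcal P(B,\rho)$ with $I^{1/2}|\theta_0|\to h$ along which
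\[
\limsup\E\varphi_n\le\P\{\chi^2(1;e_ph^2)>\chi^2_{1-\beta}(1)\}+\epsilon .
\]
\end{theorem}

The EL tests do not depend on $B$ or $\rho$, and by Theorem \ref{thm:power} they attain the bounds for $p=1$ and $p=3$ on every $\mathcal P(B,\rho)$. Table \ref{tab} summarises the outcome. Its first row is the usual Gaussian bound.

\begin{table}[ht]
\centering
\caption{Best efficiency that a procedure based on the intervals can guarantee over all the classes $\mathcal P(B,\rho)$, relative to the true inverse-variance weights.}\label{tab}
\medskip
\begin{tabular}{lcc}
\toprule
Number of studies & Efficiency & Attained by EL with\\
\midrule
$K=o(n)$ & $1$ & $\psi_{01}$\\
$n\lesssim K=o(n^3)$ & $2/5$ & $\psi_{11}$\\
$n^3\lesssim K=o(n^5)$ & $105/2381$ & $\psi_{21}$\\
$n^5\lesssim K$ & $0$ & \\
\bottomrule
\end{tabular}
\end{table}

In particular, let $\beta<1/2$ and $K\gtrsim n^5$. No confidence interval can be asymptotically valid over every class and also have length at most $CI^{-1/2}$ with probability tending to one, for one constant $C$. The associated test would have asymptotic power at least $1-\beta$ at $h=2C$, contradicting Theorem \ref{thm:lower}. The laws used in the proof are sub-Gaussian with smooth densities, so further moment or smoothness assumptions do not help.

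\section{Discussion}

For intervals for a mean, the condition $K=o(n)$ can be replaced by $K=o(n^5)$ at a constant cost in efficiency. Neither the exponent nor the cost can be improved. The cubic equations have much smaller variance than those of degree nine, and are the natural choice unless $K$ is extremely large. All our results are asymptotic, and we have not examined finite-sample performance.

Theorems \ref{thm:main}--\ref{thm:two} concern a fixed effect and use the structure of sample means. They do not cover estimates such as log odds ratios, whose midpoints have their own bias. Proposition \ref{prop:gen} applies to random effects, and so does Theorem \ref{thm:lower}, because that model contains the fixed-effect model. When the between-study variance dominates, the optimal weights are nearly equal and the equation $Y_i-\theta$ is adequate. The intermediate case, with skewed random effects comparable in size to the sampling errors, remains open.

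\appendix
\section{Proofs}

\subsection{The EL ratio}

\begin{lemma}\label{lem:el}
Let $w_i\in\mathbb R^r$ be such that $\sum_iw_iw_i^\T$ is the identity. Put $z=\sum_iw_i$, and let $\ell$ be the EL statistic of the $w_i$. For each $A>0$, $\min(\ell,A)-\min(\|z\|^2,A)\to0$ uniformly as $\max_i\|w_i\|\to0$.
\end{lemma}

\begin{proof}
By duality (Owen, 2001), $\ell$ is the supremum of the concave function $2\sum_i\log(1+\lambda^\T w_i)$. On the ball $\|\lambda\|\le R=\sqrt A+2$, this function differs from $2\lambda^\T z-\|\lambda\|^2$ by at most $2R^3\max_i\|w_i\|$, once that maximum is small. If $\|z\|^2\le A$, concavity places the maximiser in the ball, so $\ell=\|z\|^2+o(1)$. Otherwise $\lambda=\sqrt A\,z/\|z\|$ gives $\ell\ge A-o(1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gen}]
EL is invariant under nonsingular linear maps, so take $\Sigma$ to be the identity. The assumptions imply that $\sum_i(W_i-\E W_i)$ is asymptotically standard normal, that $\max_i\|W_i\|=o_p(1)$, and that $\sum_iW_iW_i^\T=\Sigma+o_p(1)$. Along a subsequence with $\|\sum_i\E W_i\|^2\to\lambda$, Lemma \ref{lem:el} gives a chi-squared limit with noncentrality $\lambda$ if $\lambda<\infty$, and divergence if $\lambda=\infty$.
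\end{proof}

\subsection{An expansion for the sum and the sum of squares}

We use an expansion for smooth functions in the spirit of G\"otze and Hipp (1978). Related expansions for self-normalised sums are given by Beckedorf and Rohde (2022).

On $\mathbb R\times[0,\infty)$ put
\[
\omega(s,v)=1+\frac{|s|}{\sqrt{1+v}},\qquad
\|g\|_{N,d}=\max_{i+j\le N}\sup_{s,v}\frac{(1+v)^{j/2}|\partial_s^i\partial_v^jg|}{\omega^d}.
\]
Note that $\omega(s+s',v+v')\le\omega(s,v)\omega(s',v')$. If the $x_j$ are independent and centred with $\sum_j\E x_j^2\le1$, then
\begin{equation}\label{mom}
\E\,\omega\Big(\sum_jx_j,\sum_jx_j^2\Big)^d\le C_d\qquad\text{for every }d
\end{equation}
(compare Gin\'e et al., 1997). Indeed, the sum of the terms with $|x_j|\le1$ has absolute mean and variance at most one, so Bernstein's inequality bounds its moments. The remaining sum is at most $(N_1\sum_jx_j^2)^{1/2}$ in absolute value, where $N_1$ counts its terms and $\E e^{N_1}\le e^{e-1}$.

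Let $a=\partial_s$ and $b=\partial_v+\partial_s^2/2$. Define $D_k$ by $\sum_kx^kD_k=\exp(xa-x^2a^2/2+x^2b)$. Then $D_1=a$, $D_2=b$, and
\begin{gather*}
D_3=ab-\frac{a^3}3,\qquad D_4=\frac{b^2}2-\frac{a^4}{12},\qquad D_5=\frac{ab^2}2-\frac{a^3b}3+\frac{a^5}{20},\\
D_7=\frac{ab^3}6-\frac{a^3b^2}6+\frac{a^5b}{20}-\frac{a^7}{252}.
\end{gather*}
Give $a$ degree one and $b$ degree two, so that $D_k$ is homogeneous of degree $k$. For a possibly empty multiset $\kappa$ of integers $k\ge3$, put
\[
|\kappa|=\sum_{k\in\kappa}(k-2),\qquad D_\kappa=\prod_{k\in\kappa}D_k,\qquad \mu^\kappa=\prod_{k\in\kappa}\E X^k,
\]
and let $\kappa!$ be the product of the factorials of the multiplicities. Define
\[
\mathsf Tg(s,v)=\E g(s+X/\sqrt n,\,v+X^2/n),\qquad \mathsf A_\tau g(s,v)=\E g(s+\sqrt\tau Z,\,v+\tau).
\]
These operators commute with each other and with $a$ and $b$, and $\partial_\tau\mathsf A_\tau=\mathsf A_\tau b$.

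We call an operator $\mathsf B$ of order $O(\varepsilon)$ if $\|\mathsf Bg\|_{N,d}\le C\varepsilon\|g\|_{N+N_0,d}$ for all $N,d$ and $g$. Here $N_0$ depends only on the integer $M$ below, and $C$ only on $N,d,M,B$.

\begin{lemma}\label{lem:exp}
Let $M\ge1$, $\E X=0$, $\E X^2=1$ and $\E|X|^{M+2}\le B$. Then
\[
\mathsf T^n=\mathsf A_1\sum_{l<M}n^{-l/2}Q_l+O(n^{-M/2}),\qquad Q_l=\sum_{\kappa:\ l-|\kappa|\in\{0,2,4,\dots\}}\mu^\kappa D_\kappa P_{l\kappa}(b),
\]
where the $P_{l\kappa}$ are universal polynomials and $P_{l\kappa}=1/\kappa!$ when $l=|\kappa|$.
\end{lemma}

\begin{proof}
The $k$th derivative in $x$ of $g(s+x,v+x^2)$ is a linear combination of terms $x^l(\partial_s^i\partial_v^jg)(s+x,v+x^2)$ with $l\le j$ and $i+j\le k$. We have $|x|^l\le(1+v+x^2)^{j/2}$ and $\omega(x,x^2)\le2$. This derivative is therefore an $O(1)$ operator, uniformly in $x\in\mathbb R$. Taylor's theorem gives
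\begin{equation}\label{R}
\mathsf R:=\mathsf T-\mathsf A_{1/n}=\sum_{k=3}^{M+1}\frac{\E X^k}{n^{k/2}}D_k-\sum_{i=2}^{M+1}\frac{b^i}{i!\,n^i}+O(n^{-(M+2)/2}).
\end{equation}
In particular $\mathsf R=O(n^{-3/2})$. By \eqref{mom}, $\mathsf T^i$ is $O(1)$ uniformly in $i\le n$. So is $\mathsf A_\tau$ for $\tau\le1$.

For $n\ge M$, Taylor's formula for the $n$th power reads
\[
\mathsf T^n=\sum_{j<M}\binom nj\mathsf A_{1-j/n}\mathsf R^j+\mathsf R^M\sum_{i=0}^{n-M}\binom{n-1-i}{M-1}\mathsf T^i\mathsf A_{(n-M-i)/n}.
\]
The coefficients in the last sum add up to $\binom nM$, so the last term is $O(n^{-M/2})$. In the first sum, insert \eqref{R} and the Taylor expansion of $\mathsf A_\tau$ at $\tau=1$. Products containing a remainder are $O(n^{-M/2})$.

Every other product is $\mathsf A_1\mu^\kappa D_\kappa n^{-|\kappa|/2}$ times a power of $b$ and a polynomial in $1/n$. That polynomial has no constant term if the product uses the second sum in \eqref{R} or a derivative of $\mathsf A_\tau$. For the remaining products, with $j$ factors, the constant terms add up to $(1/j!)(j!/\kappa!)=1/\kappa!$. Collecting powers of $n^{-1/2}$ proves the lemma.
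\end{proof}

Put $S=n^{-1/2}\sum_jX_j$, $V=n^{-1}\sum_jX_j^2$ and $\Lambda g=\E g(Z,1)$. Evaluation at the origin gives
\begin{equation}\label{exp}
\Big|\E g(S,V)-\sum_{l<M}n^{-l/2}\Lambda(Q_lg)\Big|\le Cn^{-M/2}\|g\|_{N_0,d}.
\end{equation}

\subsection{Cancellation of the bias}

Let $\psi$ be an odd polynomial of degree $d$. Put $g(s,v)=\zeta(v)v^{-\gamma/2}\psi(s/\sqrt v)$, where $\zeta$ is smooth, vanishes for $v\le1/8$ and equals one for $v\ge1/4$. Then
\begin{equation}\label{decay}
|\partial_s^i\partial_v^jg|\le C_{ij}(1+v)^{-j}\omega^d.
\end{equation}

If $P(a,b)$ is homogeneous of degree $k$, scaling gives $\mathsf A_\tau Pg(0,0)=\tau^{-(\gamma+k)/2}\Lambda(Pg)$ for $\tau$ near one. Differentiating in $\tau$,
\begin{equation}\label{hom}
\Lambda(b^jPg)=[-(\gamma+k)/2]_j\,\Lambda(Pg).
\end{equation}
Define $x_l$ by $\E\psi(Z)H_{2l+1}(Z)=x_l[\eta]_l$. Gaussian integration by parts and \eqref{hom} give
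\begin{equation}\label{pair}
\Lambda(a^{2l+1}b^jg)=[\eta-l]_j\,\E\psi(Z)H_{2l+1}(Z)=x_l[\eta]_{l+j}.
\end{equation}
Multiplying out the $D_k$, we obtain
\begin{equation}\label{five}
\begin{aligned}
\Lambda(D_3g)&=[\eta]_1\,(x_0-x_1/3),\\
\Lambda(D_5g)&=[\eta]_2\,(x_0/2-x_1/3+x_2/20),\\
\Lambda(D_3D_4g)&=[\eta]_3\,(x_0/2-x_1/6-x_2/12+x_3/36),\\
\Lambda(D_3^3g)&=[\eta]_4\,(x_1-x_2+x_3/3-x_4/27),\\
\Lambda(D_7g)&=[\eta]_3\,(x_0/6-x_1/6+x_2/20-x_3/252).
\end{aligned}
\end{equation}
The first line is the only $\kappa$ with $|\kappa|=1$, and the next three are all those with $|\kappa|=3$. If $|\kappa|$ is even, then $D_\kappa$ is even in $a$, and $\Lambda(D_\kappa g)=0$ because $g$ is odd in $s$.

The first four lines vanish when $x_l=c_l$ for $l\le4$, and the first vanishes when $(x_0,x_1)=(1,3)$. For $\psi=\psi_{m\gamma}$, equation \eqref{hom} therefore gives $\Lambda(Q_lg)=0$ for all $l\le2m$. By \eqref{exp}, under Assumption \ref{a1},
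\begin{equation}\label{bias}
\E g(S,V)=O(n^{-p/2}),\quad \E g(S,V)^2=\nu_{m\gamma}+O(n^{-1/2}),\quad \E\,\partial_sg(S,V)=1+O(n^{-1/2}).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $(S_i,V_i)$ be the pair $(S,V)$ for study $i$. For $A=16B^2$ we have $\E\min(X_{ij}^2,A)\ge3/4$. Hoeffding's inequality gives $\P(V_i<2/3)\le e^{-cn_i}$. By Assumption \ref{a3}, all $V_i\ge2/3$ with probability tending to one.

Since $s_i(\theta)^2=n_i^{-2}\sum_j(y_{ij}-\theta)^2$, on this event
\[
W_i(\theta_0)=w_iG_i,\qquad w_i=I_i^{\gamma/2},\qquad G_i=g(S_i,V_i).
\]
Put $N_K^2=\sum_iw_i^2$, and note that $\max_iw_i/N_K\to0$. The $G_i$ have bounded fourth moments by \eqref{mom}. With \eqref{bias}, this gives Lindeberg's condition, $\sum_i\operatorname{var}(w_iG_i)\sim\nu_{m\gamma}N_K^2$, and $\sum_iw_i^2(\E G_i)^2=o(N_K^2)$. Finally,
\[
\Big|\sum_iw_i\E G_i\Big|\le CN_K\Big(\sum_in_i^{-p}\Big)^{1/2}=o(N_K).
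\]
Proposition \ref{prop:gen} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
Let $V_i(x)=V_i-(2xS_i-x^2)/n_i$ and $G_i(x)=g\{S_i-x,V_i(x)\}$. The Euclidean triangle inequality gives $|V_i(x)^{1/2}-V_i^{1/2}|\le|x|/\sqrt{n_i}$. On the event above, for large $n$, we thus have $W_i(\theta)=w_iG_i(x)$ whenever $x=I_i^{1/2}(\theta-\theta_0)$ lies in $[-1,1]$.

Since $|S_i-x|\le\{n_iV_i(x)\}^{1/2}$, the bound \eqref{decay} shows that $G_i(x)$ and its first two derivatives are at most $C\omega(S_i,V_i)^d$ in absolute value on $[-1,1]$. Together with \eqref{bias}, it also gives $\E G_i'(0)=-1+O(n_i^{-1/2})$.

We have $\sum_iw_iI_i^{1/2}=N_K\mathcal I_\gamma^{1/2}$. Under the conditions of either part, the largest term of this sum is negligible. Fix any $\varepsilon_K\to0$. Taylor's theorem and Chebyshev's inequality show that, uniformly over $\max_iI_i^{1/2}|\theta-\theta_0|\le\varepsilon_K$,
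\begin{gather*}
\frac{\sum_iW_i(\theta)}{N_K\sqrt{\nu_{m\gamma}}}=Z_K-(\mathcal I_\gamma/\nu_{m\gamma})^{1/2}(\theta-\theta_0)\{1+o_p(1)\},\\
\sum_iW_i(\theta)^2=\nu_{m\gamma}N_K^2\{1+o_p(1)\},\qquad \max_i|W_i(\theta)|=o_p(N_K).
\end{gather*}
Here $Z_K$ is free of $\theta$ and asymptotically standard normal. Lemma \ref{lem:el} proves (a).

In (b), $\mathcal I_\gamma\asymp KI_1$ and $\bar Y-\theta_0=O_p\{(KI_1)^{-1/2}\}$. Also $\max_i\E|I_i^{1/2}\hat s_i-1|\to0$, because $I_i\hat s_i^2$ has mean one and tends to one in probability, uniformly in $i$. With probability tending to one, the window $|\theta-\bar Y|\le K^{-1/4}\bar s$ therefore lies in the range above with $\varepsilon_K=K^{-1/5}$, and contains $\theta_0\pm A\mathcal I_\gamma^{-1/2}$ for any fixed $A$. By Lemma \ref{lem:el}, the endpoints $\hat L,\hat U$ equal
\[
\theta_0+(\nu_{m\gamma}/\mathcal I_\gamma)^{1/2}\{Z_K\mp z_{1-\beta/2}+o_p(1)\}.\qedhere
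\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Drop the index $i$, and let the arms have sizes $n_1,n_2\ge n$. The standardised error of $Y$ is $S=S_1+S_2$, where $S_k=\sum_jx_{kj}$, $\E x_{kj}=0$, $\E x_{kj}^2=\tau_k/n_k$ and $\tau_1+\tau_2=1$. Put $V_k=\sum_jx_{kj}^2$ and $V=V_1+V_2$. Then
\[
\hat V:=\frac{\hat s^2}{\operatorname{var}Y}=V+\sum_{k=1}^2\frac{V_k-S_k^2}{n_k-1}.
\]
With $\bar\omega=\omega(S_1,V_1)\omega(S_2,V_2)$, we have $|\hat V-V|\le4(1+V)\bar\omega^2/n$. By \eqref{mom}, the event $E=\{\bar\omega^2\le n/16\}$ fails with probability $O(n^{-3})$. As before, $\P(V<2/3)\le e^{-cn}$. On $E\cap\{V\ge2/3\}$ we have $\hat V\ge1/4$. We may therefore work with $G(x)=g(S-x,\hat V)1_E$.

Taylor's theorem and \eqref{decay} give
\[
G(0)=g(S,V)+(\hat V-V)\,\partial_vg(S,V)+O(n^{-2}\bar\omega^{d+4}).
\]
This also holds off $E$, because there $\bar\omega^2/n>1/16$.

Lemma \ref{lem:exp} and its proof apply to the step operator $\mathsf T_k$ of arm $k$, with $a,b,\mathsf A_1$ replaced by $\tau_k^{1/2}a,\tau_kb,\mathsf A_{\tau_k}$. Multiply the two expansions with $M=3$. The terms of order $n^{-1/2}$ are multiples of $\Lambda(D_3g)=0$, and those of orders $1$ and $n^{-1}$ vanish by parity. Hence $\E g(S,V)=O(n^{-3/2})$.

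Next, $V_k-S_k^2=-\sum_{j\ne j'}x_{kj}x_{kj'}$. The operator $g\mapsto\E\{x_{kj}\,g(\cdot+x_{kj},\cdot+x_{kj}^2)\}$ equals $(\tau_k/n_k)a+O(n_k^{-3/2})$. Also $\mathsf T_k^{n_k-2}=\mathsf T_k^{n_k}+O(n_k^{-1})$. It follows that
\[
\E\{(V_k-S_k^2)\partial_vg(S,V)\}=-\tau_k^2\Lambda(a^2\partial_vg)+O(n^{-1/2})=O(n^{-1/2}),
\]
again by parity. Thus $\E G(0)=O(n^{-3/2})$.

The first-order versions of these expansions give $\E G(0)^2=\nu_{1\gamma}+O(n^{-1/2})$ and $\E G'(0)=-1+O(n^{-1/2})$. On $[-1,1]$, $G$ and its first two derivatives are bounded by $C\bar\omega^d$. The preceding two proofs now apply unchanged.
\end{proof}

Let $\mathcal F_0$ be the set of laws on $\{1/2\le|x|\le2\}$ with mean zero and variance one. Their moments of orders $3,\dots,7$ fill a set with nonempty interior. To see this, take a member with density bounded below on an interval, and add to it there small polynomials orthogonal to $1,x,x^2$. The monomials $\mu^\kappa$ with $|\kappa|\le5$ are therefore linearly independent on $\mathcal F_0$.

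\begin{proof}[Proof of Proposition \ref{prop:poly}]
If the first three lines of \eqref{five} vanish, then $(x_1,x_2,x_3)=(3,10,30)x_0$. The last line then equals $[\eta]_3x_0/21$, which is nonzero because $x_0=\E\psi'(Z)$. So the least $l$ for which some $\kappa$ with $|\kappa|=l$ has $\Lambda(D_\kappa g)\ne0$ is at most five. By \eqref{exp} and \eqref{hom},
\[
n^{l/2}\,\E g(S,V)\to\sum_{|\kappa|=l}\mu^\kappa\Lambda(D_\kappa g)/\kappa!.
\]
Choose $F\in\mathcal F_0$ making the limit nonzero. Then $V\ge1/4$ always, so the cutoff has no effect, and $\sqrt K\,\E g(S,V)\not\to0$. Apply Proposition \ref{prop:gen}.
\end{proof}

\subsection{A local expansion}

In this subsection $X=(\xi+Z)/\sqrt2$, where $\xi$ is bounded, independent of $Z$, and has mean zero and variance one. For a smooth $f$ supported in $[1,\rho]$, let $p_n^f$ be the density of $(\sqrt\tau S,\tau V)$ integrated against $f(\tau)\,d\tau$. Let $\phi_v$ be the $N(0,v)$ density. Define $\Gamma[P,f]$ by linearity in $P$ and
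\begin{equation}\label{Gamma}
\Gamma[a^kb^j,f](s,v)=(-1)^j\{v^{k/2+j}f(v)\}^{(j)}\,v^{-k/2}H_k(s/\sqrt v)\,\phi_v(s).
\end{equation}
The next proof passes from smooth functions to densities by interpolation, a device used by Bally and Caramellino (2016).

\begin{lemma}\label{lem:local}
For every $M$, uniformly over $|s|\le\log n$ and $1/2\le v\le2\rho$,
\[
p_n^f=\sum_{l<M}n^{-l/2}\Gamma[Q_l,f]+O(n^{-M/2}).
\]
The same holds for first partial derivatives.
\end{lemma}

\begin{proof}
Write $S=(\Xi+Z_0)/\sqrt2$, where $\Xi=n^{-1/2}\sum_j\xi_j$ and $Z_0=n^{-1/2}\sum_jZ_j$. Put $V^\circ=V-S^2/n$. Then $Z_0$ is independent of $(\Xi,V^\circ)$. With $u=v-s^2/n$,
\[
p_n^f(s,v)=\E\Big\{\frac{f(u/V^\circ)}{V^\circ}\Big(\frac{2V^\circ}u\Big)^{1/2}\phi_1\Big(s\sqrt{2V^\circ/u}-\Xi\Big)\Big\}.
\]
For $1/4\le u\le3\rho$, only $V^\circ\in[1/(4\rho),3\rho]$ contributes. Each derivative in $(s,u)$ is then bounded by $C\E(1+|\Xi|)^k$ for some $k$, and this is bounded in $n$. So every derivative of $p_n^f$ is bounded, uniformly in $n$, within distance $1/8$ of the stated region.

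Let $g$ be smooth with compact support, and put $g^\tau(s,v)=g(\sqrt\tau s,\tau v)$. Then
\[
\Lambda(a^kb^jg^\tau)=\tau^{k/2+j}\,\partial_\tau^j\int g(s,\tau)\tau^{-k/2}H_k(s/\sqrt\tau)\phi_\tau(s)\,ds.
\]
Integration by parts in $\tau$ gives $\int f(\tau)\Lambda(Pg^\tau)\,d\tau=\iint g\,\Gamma[P,f]$. Set $r_n=p_n^f-\sum_{l\le M}n^{-l/2}\Gamma[Q_l,f]$. For $g$ supported in $v\le3\rho$, \eqref{exp} with $M+1$ in place of $M$ gives
\[
\Big|\iint g\,r_n\Big|\le Cn^{-(M+1)/2}\|g\|_{C^{N_0}}.
\]
Take a smooth kernel supported in the unit disc, with integral one and vanishing moments of orders $1$ to $M(N_0+3)$. Use the bandwidth $\varepsilon=n^{-1/(2N_0+6)}$. By the derivative bounds, smoothing changes $r_n$ and its first derivatives by $O(\varepsilon^{M(N_0+3)})=O(n^{-M/2})$. By the last display, the smoothed values are $O(n^{-(M+1)/2}\varepsilon^{-N_0-3})=O(n^{-M/2})$. The term $l=M$ is also $O(n^{-M/2})$.
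\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

We draw the variance and the shape of each study at random, so that a change of shape hides as much as possible of a change of location.

\medskip\noindent\textit{Step 1: the least favourable polynomial.}
Let
\[
\mathcal K_1=\{(3)\},\qquad \mathcal K_3=\{(3),(5),(3,4),(3,3,3)\},\qquad \mathcal K_5=\{(3),(5),(3,4),(7)\}.
\]
Take $\gamma=1$, so that $\eta=-1$. Define a linear map $P\mapsto\bar P$ by $\overline{a^{2l+1}b^j}=[-1-l]_jH_{2l+1}$. By \eqref{pair}, $\Lambda(Pg)=\E\psi(Z)\bar P(Z)$.

For $p=1,3$ put $m=(p+1)/2$. The polynomials $\bar D_\kappa$, $\kappa\in\mathcal K_p$, have the distinct degrees $3,5,\dots,2m^2+1$. By \eqref{five} they are orthogonal to $\psi_{m1}$. They therefore span its orthogonal complement among odd polynomials of degree at most $2m^2+1$. This complement contains $H_1-\psi_{m1}/\nu_{m1}$.

For $p=5$, \eqref{five} shows that no nonzero odd polynomial of degree at most seven is orthogonal to all four $\bar D_\kappa$. They therefore span that space. In each case there are constants $\lambda_\kappa$ such that
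\[
\psi^*=H_1+\sum_{\kappa\in\mathcal K_p}\lambda_\kappa\bar D_\kappa\qquad\text{satisfies}\qquad\E\psi^*(Z)^2=e_p.
\]

\medskip\noindent\textit{Step 2: the variances.}
Let $\rho=e^R$ with $R\ge7$. Take smooth functions $0\le\zeta_0,\zeta_1\le1$ whose derivatives are bounded independently of $R$. Let $\zeta_0$ be supported in $[0,R]$ and equal to one on $[1,R-1]$. Let $\zeta_1$ be supported in $[2,R-2]$ and equal to one on $[3,R-3]$. Let $\pi(\tau)=\pi_0\zeta_0(\log\tau)$ be a probability density, and put
\begin{gather*}
f(\tau)=\tau^{-1/2}\pi(\tau)\zeta_1(\log\tau),\qquad \mathcal J=\int\tau^{-1}\pi(\tau)\,d\tau,\\
q(s,v)=\pi(v)\phi_v(s),\qquad d_\infty=\sum_\kappa\lambda_\kappa\Gamma[D_\kappa,f],\qquad \Upsilon=(d_\infty-\partial_sq)/q,
\end{gather*}
where ratios are zero when $q=0$.

By \eqref{Gamma}, $\Upsilon=v^{-1/2}\psi^*(s/\sqrt v)$ when $3<\log v<R-3$. Elsewhere $|\Upsilon|\le Cv^{-1/2}(1+|s|/\sqrt v)^9$, with $C$ free of $R$. Hence $\iint\Upsilon^2q=\pi_0\{e_pR+O(1)\}$, while $\mathcal J=\pi_0\{R+O(1)\}$. It follows that
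\[
\vartheta^2:=\frac{h^2}{\mathcal J}\iint\Upsilon^2q\to e_ph^2\qquad(R\to\infty).
\]
Fix $R$ so large that $\P\{\chi^2(1;\vartheta^2)>\chi^2_{1-\beta}(1)\}$ is at most the bound in the theorem.

\medskip\noindent\textit{Step 3: the shapes.}
Let $J$ be the number of multisets with $|\kappa|\le5$, including the empty one. Choose $\xi^{(1)},\dots,\xi^{(J)}$ with laws in $\mathcal F_0$ whose matrix of monomials $\mu^\kappa$ is nonsingular. For $t>1$, let $F^{(j)}$ be the law of $(t\iota\xi^{(j)}+Z)/\sqrt2$. Here $\iota$ is Bernoulli with mean $t^{-2}$, and the three variables are independent. Lemma \ref{lem:local} applies to these laws.

For $k\ge3$, the $k$th moment of $F^{(j)}$ is $2^{-k/2}t^{k-2}\{\E(\xi^{(j)})^k+o(1)\}$ as $t\to\infty$. For large $t$ and each $\kappa\in\mathcal K_p$, the equations
\begin{equation}\label{dual}
\sum_jw_{\kappa j}\,\mu^{\kappa'}(F^{(j)})=\kappa!\,1\{\kappa'=\kappa\},\qquad|\kappa'|\le5,
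\end{equation}
therefore have a solution with $w_{\kappa j}=O(1/t)$. The equation for empty $\kappa'$ says that $\sum_jw_{\kappa j}=0$.

For $\delta\in\{0,\pm h(K\mathcal J)^{-1/2}\}$, set $\theta_0=\delta/\sqrt n$. Independently for each study, draw $(j,\tau)$ from the density
\begin{equation}\label{prior}
\frac{\pi(\tau)}J+\delta f(\tau)\sum_{\kappa\in\mathcal K_p}\lambda_\kappa n^{|\kappa|/2}w_{\kappa j},
\end{equation}
and give the study shape $F^{(j)}$ and variance $\tau$. We have $f\le\pi$, $|\kappa|\le p$ and $\liminf K/n^p>0$. We can thus fix $t$ so that, for all large $n$, the second term is at most half the first in absolute value. Then \eqref{prior} is a probability density whose $\tau$-marginal is $\pi$. Let $B$ bound the seventh absolute moments of the $F^{(j)}$.

\medskip\noindent\textit{Step 4: differentiability in quadratic mean.}
Each interval is a function of $(n^{-1/2}\sum_jy_{ij},\,n^{-1}\sum_jy_{ij}^2)$. These pairs are i.i.d.\ with density $q_{n,\delta}=\mathsf S_\delta(q_n+\delta d_n)$, where
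\begin{gather*}
q_n=\frac1J\sum_jp_n^{\pi,j},\qquad d_n=\sum_\kappa\lambda_\kappa n^{|\kappa|/2}\sum_jw_{\kappa j}\,p_n^{f,j},\\
\mathsf S_\delta g(s,v)=g\{s-\delta,\,v-(2\delta s-\delta^2)/n\}.
\end{gather*}
The superscript $j$ indicates the shape $F^{(j)}$. The $\mathsf S_\delta$ form a group of isometries of $L^2(\mathbb R^2)$, and tend strongly to the identity as $\delta\to0$, uniformly in $n$. All the $q_{n,\delta}$ are positive exactly on $\{v>s^2/n\}$. We claim that, for $\delta=\pm h(K\mathcal J)^{-1/2}$,
\begin{equation}\label{dqm}
\delta^{-1}(\sqrt{q_{n,\delta}}-\sqrt{q_n})\to\tfrac12\Upsilon\sqrt q\qquad\text{in }L^2(\mathbb R^2).
\end{equation}

Consider first the change of shape. By Lemma \ref{lem:local} and \eqref{dual}, for every $M$ and on the region of that lemma,
\[
|q_n-q|+|d_n-d_\infty|\le Cn^{-1/2}(1+|s|)^C\phi_v(s)+Cn^{-M}.
\]
In particular $q_n\to q$ in $L^1$, by Scheff\'e's lemma. Let
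\[
\Omega_n=\{1\le\log v\le R-1,\ s^2\le Av\log n\}.
\]
On this set $q=\pi_0\phi_v\ge cn^{-A/2}$. Taking $M>A$ shows that $q_n/q\to1$ and $(d_n-d_\infty)/q\to0$ uniformly on $\Omega_n$.

Everywhere, $|d_n|\le Cn^{p/2}q_n$ and $|d_n|\le Cn^{p/2}\sum_jp_n^{f,j}$. Since $f$ is supported in $2\le\log\tau\le R-2$,
\[
\iint_{\Omega_n^c}\frac{d_n^2}{q_n}\le Cn^p\max_j\P_{F^{(j)}}\big(|\log V|>1\ \text{ or }\ S^2>AV\log n\big).
\]
The laws $F^{(j)}$ are sub-Gaussian, so this tends to zero for a large fixed $A$. Hence $d_n/\sqrt{q_n}\to d_\infty/\sqrt q$ in $L^2$. Moreover, $|\delta d_n/q_n|$ is at most $1/2$ everywhere. It tends to zero uniformly on $\Omega_n$, where $d_n/q_n$ is bounded by a power of $\log n$. Expanding the square root gives
\begin{equation}\label{shape}
\delta^{-1}(\sqrt{q_n+\delta d_n}-\sqrt{q_n})\to d_\infty/(2\sqrt q)\qquad\text{in }L^2.
\end{equation}

For the change of location, put $\dot q_n=-(\partial_s+2sn^{-1}\partial_v)q_n$. Conditionally on $\tau$, $j$, $\Xi$ and $V^\circ$, the first coordinate is normal with variance $\tau/2$. Thus $\dot q_n/q_n$ is the conditional expectation of $(2/\tau)^{1/2}Z_0$ given the observed pair, and has fourth moment at most $12$.

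By Lemma \ref{lem:local}, $\dot q_n/\sqrt{q_n}\to-\partial_sq/\sqrt q$ uniformly on compact subsets of $\{q>0\}$. Outside such a set $D$, the integral of $\dot q_n^2/q_n$ is at most $(12\iint_{D^c}q_n)^{1/2}$. The convergence therefore holds in $L^2$. Since
\[
\mathsf S_\delta\sqrt{q_n}-\sqrt{q_n}=\int_0^\delta\mathsf S_x\{\dot q_n/(2\sqrt{q_n})\}\,dx,
\]
this and \eqref{shape} prove \eqref{dqm}.

\medskip\noindent\textit{Step 5: the power bound.}
We follow Le Cam's argument (van der Vaart, 1998, Chapter 7). Put $\Delta^\pm=(q_{n,\pm|\delta|}/q_n)^{1/2}-1$. Under $q_n$ we have $\E\Delta^\pm=-\E(\Delta^\pm)^2/2$, and \eqref{dqm} gives
\[
K\E(\Delta^\pm)^2\to\vartheta^2/4,\qquad K\E(\Delta^++\Delta^-)^2\to0.
\]
Lindeberg's condition also holds. Indeed, $K(\Delta^\pm)^2q_n$ converges in $L^1$ to a multiple of $\Upsilon^2q$, and the $q$-probability of $\{|\Delta^\pm|>\varepsilon\}$ tends to zero.

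The two log-likelihood ratios are $2\sum_i\Delta_i^\pm-\sum_i(\Delta_i^\pm)^2+o_p(1)$. They converge jointly to $\pm\vartheta Z-\vartheta^2/2$. The likelihood ratio $\mathrm{LR}_n$ of the equal mixture of the two alternatives therefore converges in law to $e^{-\vartheta^2/2}\cosh(\vartheta Z)$, which has mean one.

The law with $\delta=0$ is a mixture of null models in $\mathcal P(B,\rho)$, so $\varphi_n$ has size at most $\beta+o(1)$ under it. For every $c>0$, the average power is then at most
\[
c\beta+1-\E\min(\mathrm{LR}_n,c)+o(1).
\]
With $c=e^{-\vartheta^2/2}\cosh(\vartheta z_{1-\beta/2})$, this converges to $\P\{\chi^2(1;\vartheta^2)>\chi^2_{1-\beta}(1)\}$.

Finally, the variances are i.i.d.\ with density $\pi$. Hence $|I/(nK\mathcal J)-1|\le K^{-1/4}$ with probability tending to one. Some choice of sign, variances and shapes satisfies this inequality and has power at most the average power plus $o(1)$. Along these models $I^{1/2}|\theta_0|\to h$, which completes the proof.\hfill$\square$

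\end{document}
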